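\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Flat approximations of the exponential:\\ Taylor products, Chebyshev products, and the optimal degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat approximation is a polynomial that is $\epsilon$-close to $e^x$ on $[-K,K]$ and grows no faster than $e^{\eta|x|}$ on the negative axis. For use in learning quantum Hamiltonians, Bakshi et al.\ [arXiv:2310.02243] built one as a product of Taylor truncations, and Wodecki and Marecek [arXiv:2402.05552] proposed Chebyshev truncations instead. Both degrees are exponential in $1/\eta$. We ask whether Chebyshev factors are better once both products are tuned optimally. They are: the least degree grows like $\eta^{-3.59\ldots}$ for Taylor factors and like $\eta^{-3.21\ldots}$ for Chebyshev factors. Both exponents are sharp among products whose factors are individually accurate. We then determine the least degree of an arbitrary flat approximation, up to a constant factor for all parameters and with its leading constant asymptotically. For the parameters used in learning at inverse temperature $\beta\to\infty$, it is $(\frac12+o(1))\beta^2\ln(1/\epsilon)$. A single off-centre Chebyshev truncation comes within a factor of $1.8$ of this.
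\end{abstract}

\section{Introduction}

The first polynomial-time algorithm for learning a local Hamiltonian from its Gibbs state at any temperature is due to Bakshi et al.\ \cite{BLMT}. It replaces the exponential with a polynomial that is accurate near the origin and grows at a small exponential rate $\eta$ on the side where the exponential decays. They obtained such a flat approximation by writing $e^x=(e^{x/k})^k$ and truncating the Taylor series of each factor at a different order, which gives degree exponential in $1/\eta$. Wodecki and Marecek \cite{WM} substituted Chebyshev truncations, citing their better accuracy on an interval. Their degree is also exponential in $1/\eta$. Narayanan \cite{Nar} used a composition of polynomials in place of a product. For $\eta=1/\beta$ and accuracy $\epsilon$ on $|x|\le\beta\ln(1/\epsilon)$, he obtained degree at most $10^9\beta^2\ln(1/\epsilon)$, which is the best bound we know of. Without the growth condition, the optimal degree was found by Aggarwal and Alman \cite{AA}, following work surveyed in \cite{SV}. We know of no lower bound that uses the growth condition.

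A comparison of the upper bounds in \cite{BLMT} and \cite{WM} cannot tell us which expansion is the better building block. Flatness depends on how a truncation behaves far outside its interval, where the usual advantage of Chebyshev series says nothing. This suggests asking for the least degree that each kind of product can reach, and for its distance from the least degree of any polynomial.

We answer both questions. With suitable weights and orders, both products have degree polynomial in $1/\eta$. We find the two optimal exponents, and the Chebyshev exponent is strictly smaller (Corollary~\ref{cor:products}). Neither product is optimal, since one Chebyshev truncation on a long off-centre interval has exponent $1$ (Theorem~\ref{thm:single}). Finally, we determine the optimal degree itself (Theorem~\ref{thm:optimal}). This shows that the order of Narayanan's bound cannot be improved, and that the best constant at low temperature is $1/2$.

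\section{The Degree of a Flat Approximation of the Exponential}

Throughout, $0<\epsilon\le\frac12$, $0<\eta<1$, $K\ge1$ and $L=\ln(1/\epsilon)$. The letters $c,C$ denote positive constants that may change from line to line. We use the definition of \cite{BLMT} with the sign convention of \cite{WM}.

\begin{definition}\label{def:flat}
A real polynomial $p$ is $(\epsilon,\eta,K)$-flat if
\begin{itemize}
\item $|p(x)-e^x|\le\epsilon$ for $x\in[-K,K]$,
\item $|p(x)|\le\max(1,e^x)\,e^{\eta|x|}$ for $x\in\mathbb R$.
\end{itemize}
The least degree of such a polynomial is denoted by $D=D(\epsilon,\eta,K)$.
\end{definition}

\subsection{Chebyshev Truncations Outside Their Interval}

We first collect the classical facts that we need. Here $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kind, and $I_j=I_j(t)$ is the modified Bessel function.

\begin{theorem}\label{thm:classical}
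\begin{enumerate}
\item[(a)] For $t>0$ and $j\ge0$,
\begin{gather*}
\sum_{i\in\mathbb Z}I_ie^{i\theta}=e^{t\cosh\theta}\quad(\theta\in\mathbb R,\ i\text{ a summation index}),\qquad I_{j-1}-I_{j+1}=\frac{2j}{t}I_j,\\
I_{j+1}\le\min\Big(1,\frac{t}{2(j+1)}\Big)I_j,\qquad
\frac{(t/2)^j}{j!}\le I_j\le\frac{(t/2)^j}{j!}\,e^{t^2/(4(j+1))}.
\end{gather*}
\item[(b)] Let $b(\tau)=\arsinh(1/\tau)-\sqrt{1+\tau^2}$. As $n\to\infty$, uniformly in $\tau>0$,
\[
I_n(n\tau)\sim(2\pi n)^{-1/2}(1+\tau^2)^{-1/4}e^{-nb(\tau)}.
\]
\item[(c)] If $\deg p\le d$ and $|p|\le1$ on $[-Y,0]$, then $|p(-y)|\le T_d(2y/Y-1)\le(4y/Y)^d$ for $y\ge Y$.
\item[(d)] If $g^{(n+1)}\ge m>0$ on an interval of length $\ell$, then the uniform distance on that interval from $g$ to the polynomials of degree at most $n$ is at least $2m(\ell/4)^{n+1}/(n+1)!$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), see \cite[Chapter 10]{DLMF}. The bounds involving $t/2$ follow termwise from the power series, and (b) is Debye's expansion (10.41.3). Parts (c) and (d) are due to Chebyshev and Bernstein; see \cite{Mei,Timan}.
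\end{proof}

Since $b'(\tau)=-\sqrt{1+\tau^2}/\tau$, the function $b$ decreases from $b(0)=+\infty$. We define $\tau_1=0.4477\ldots$ and $\tau_2=0.6627\ldots$ by $b(\tau_1)=\tau_1$ and $b(\tau_2)=0$. Substituting $1/\tau=\sinh w$ shows that
\begin{equation}\label{eq:tau1}
\tau_1=\frac1{\sinh w_*}=\max_{w\ge0}\frac{w}{1+\cosh w},\qquad\text{where } w_*=\coth\frac{w_*}2>0 .
\end{equation}

\begin{definition}
For $t>0$, the Chebyshev truncation of $e^x$ of order $n$ on $[-t,t]$ is
\[
f_{n,t}(x)=I_0(t)+2\sum_{j=1}^nI_j(t)T_j(x/t).
\]
Its limit as $t\to0$ is the Taylor truncation $f_{n,0}(x)=\sum_{j\le n}x^j/j!$. For $u\ge0$ and $\tau>0$, put
\[
\psi_\tau(u)=-b(\tau)+\arcosh\max(1,u/\tau),\qquad \psi_0(u)=1+\ln u .
\]
For $\tau\ge0$, we call $\phi_\tau(u)=\max(-u,\psi_\tau(u))$ the growth profile.
\end{definition}

The function $\psi_\tau(u)$ is nondecreasing in $u$ and jointly continuous for $\tau\ge0$, $u>0$. The next two theorems show that $\ln|f_{n,\tau n}(-y)|$ is essentially $n\phi_\tau(y/n)$. For $\tau=0$, this goes back to Szeg\H{o} \cite{Szego}.

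\begin{theorem}\label{thm:upperenv}
Let $n\ge1$ and $t=\tau n\ge0$. Then $0\le f_{n,t}(x)\le e^x$ for $x\ge t$, and
\begin{equation}\label{eq:upperenv}
|f_{n,t}(x)-e^x|\le2e^{n\psi_\tau(|x|/n)}\qquad\text{for }x\le t.
\end{equation}
\end{theorem}
\begin{proof}
The case $t=0$ is a limit of the case $t>0$. For $x\ge t$, all terms of the Chebyshev series are positive. Taking $\sinh\theta=1/\tau$ in the generating function gives $\sum_{j\ge n}I_j\le e^{t\cosh\theta-n\theta}=e^{-nb(\tau)}$, which proves \eqref{eq:upperenv} on $[-t,t]$.

The error $E_n=e^x-f_{n,t}$ is orthogonal to the polynomials of degree at most $n$ for the Chebyshev weight. It therefore has $n+1$ zeros in $(-t,t)$, and by the Lagrange remainder formula its sign on $x\le-t$ is $(-1)^{n+1}$. (For $t=1$, this sign rule is the main theorem of Wodecki and Ma \cite{WMa}.) Hence, for $x\le-t$,
\[
|E_n|\le|E_{n-1}-E_n|=2I_n|T_n(x/t)|\le2e^{-nb(\tau)+n\arcosh(|x|/t)}.\qedhere
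\]
\end{proof}

\begin{theorem}\label{thm:lowerenv}
There are absolute constants $\xi\in(0,\frac12)$, $n_0$ and $C$ with the following property. If $n\ge1$ and $f=f_{n,\tau n}$ satisfies $|f(0)-1|\le\xi$, then $\tau\le1$. If moreover $n\ge n_0$, then
\begin{enumerate}
\item[(a)] $\big|\ln(f(-y)/f(0))\big|\le Cy$ for $0\le y\le1$;
\item[(b)] $\ln|f(-y)|\ge n\phi_\tau(y/n)-r(y)$ for almost all $y>0$, where $r\ge0$ has integral at most $C\ln n$ over every interval of length one.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that $t=\tau n>0$, and let $j$ be the even element of $\{n+1,n+2\}$. The tail of the series at $x=0$ alternates and has decreasing terms, so
\begin{equation}\label{eq:atzero}
|f(0)-1|\ge2(I_j-I_{j+2})=\frac{4(j+1)}tI_{j+1}\ge\frac{2(t/2)^j}{j!}.
\end{equation}
For $t\ge n$, the right side exceeds an absolute positive constant. Thus $\tau\le1$ if $\xi$ is small.

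(a) On the complex disc $|z|\le2$, we have $|T_l(z/t)|\le(1+4/t)^l$. For $l>n\ge2$, consecutive terms of $a_l=I_l(1+4/t)^l$ have ratio at most $3/4$. Hence $|f(z)-e^z|\le8a_{n+1}$ on the disc. If $t\le n/2$, then $a_{n+1}\le C(e^{17/16}/4)^n$, which tends to zero. If $t\ge n/2$, then the inequality $I_{l-1}\le(1+2l/t)I_l$ and \eqref{eq:atzero} give $a_{n+1}\le CI_{j+1}\le C\xi$. For small $\xi$ and large $n_0$, we therefore have $|f(z)e^{-z}-1|\le\frac12$ on the disc. Cauchy's estimate for $\ln f$ gives (a).

(b) We use $V=f-f'$, a combination also considered in \cite{WMa}. The identities $2T_l=U_l-U_{l-2}$ and $T_l'=lU_{l-1}$ and the recurrence for $I_l$ yield
\[
V(x)=I_n\big(U_n(x/t)+qU_{n-1}(x/t)\big),\qquad q=I_{n+1}/I_n\le\tfrac12 .
\]
For $|x|\ge t$, this gives $|V(x)|\ge\frac12I_n|U_n(x/t)|\ge\frac12I_ne^{n\arcosh(|x|/t)}$. For $x=t\cos\theta$, put $W(\theta)=V(x)\sin\theta/I_n=\sin(n+1)\theta+q\sin n\theta$. Then
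\[
\frac12\le1-q\le\Big|\frac{W'(\theta)}{n+1}+\mathrm iW(\theta)\Big|\le\frac{2|V(x)|+t|V'(x)|}{I_n}.
\]
By Theorem~\ref{thm:classical}(b), in both cases
\begin{equation}\label{eq:Vbound}
e^{n\psi_\tau(|x|/n)}\le Cn^{3/2}(|V|+|V'|)\le Cn^{3/2}\,|f|\,\big(1+|f'/f|\big)\big(1+|V'/V|\big).
\end{equation}
By \eqref{eq:upperenv}, $e^{-y}\le|f(-y)|+2e^{n\psi_\tau(y/n)}$. So the inequality in (b) holds with
\[
r=\ln(Cn^{3/2})+\ln(1+|f'/f|)+\ln(1+|V'/V|),
\]
evaluated at $-y$. If a polynomial $P$ has at most $n$ zeros $z_l$, then $1+|P'/P|\le(1+\sum_l|x-z_l|^{-1/2})^2$. By concavity of the logarithm, the integral of $\ln(1+|P'/P|)$ over a unit interval is at most $2\ln(1+3n)$. This proves (b).

If $t=0$, then (a) follows from the uniform convergence of the Taylor series on the disc. Also $V=x^n/n!$, so \eqref{eq:Vbound} follows from Stirling's formula, and (b) follows as before.
\end{proof}

\subsection{The Optimal Exponents of the Product Construction}

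The products in \cite{BLMT,WM} have the form $\prod_{j=1}^kf_{2^jl,t}(x/k)$, with $t=0$ in \cite{BLMT}. We now allow all weights, orders and intervals to be chosen freely.

\begin{definition}\label{def:product}
A Chebyshev product is a polynomial
\[
Q(x)=Q_0\prod_jf_{n_j,t_j}(w_jx),\qquad Q_0>0,\quad n_j\ge1,\quad t_j\ge0,\quad w_j>0,\quad\sum_jw_j=1,
\]
in which every factor is accurate by itself:
\begin{equation}\label{eq:termwise}
\big|f_{n_j,t_j}(w_jx)\,e^{-w_jx}-1\big|\le\epsilon e^{-K}\qquad\text{for }|x|\le K.
\end{equation}
It is a Taylor product if all $t_j=0$. The least degrees of $(\epsilon,\eta,K)$-flat Chebyshev and Taylor products are denoted by $D_{\rm C}$ and $D_{\rm T}$.
\end{definition}

The tolerance in \eqref{eq:termwise} is the relative accuracy that Definition~\ref{def:flat} demands at $x=K$. The products of \cite{BLMT,WM} meet it for large $l$.

A factor of high order is still decaying where a factor of low order has begun to grow, and the decay can offset the growth. The balance is measured by
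\[
M(\tau,\rho)=\int_0^\infty\phi_\tau(u)\,u^{-1-\rho}\,du\in(-\infty,\infty],\qquad0\le\tau\le1,\quad0<\rho<1.
\]
Integrating against $u^{-1-\rho}$ is a device borrowed from the minimum modulus theory of entire functions \cite[Chapter 3]{Boas}.

\begin{theorem}\label{thm:exponents}
Let $\gamma_{\rm T}=3.591\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$, and put $\rho_{\rm T}=\gamma_{\rm T}/(1+\gamma_{\rm T})$. The equation
\begin{equation}\label{eq:rhoC}
(1-\rho)\,\frac{\sqrt\pi\,\Gamma(\rho/2)}{2\,\Gamma((1+\rho)/2)}=\max_{\tau_1\le\tau\le\tau_2}\tau^\rho\,b(\tau)^{1-\rho}
\end{equation}
has a unique root $\rho_{\rm C}$ in $(0,1)$, with maximizer $\tau_{\rm C}\approx0.49$. Put $\gamma_{\rm C}=\rho_{\rm C}/(1-\rho_{\rm C})=3.21\ldots$. Then:
\begin{enumerate}
\item[(a)] $M(0,\rho)$ is positive for $\rho<\rho_{\rm T}$ and negative for $\rho>\rho_{\rm T}$;
\item[(b)] $M(\tau,\rho)>0$ for all $\tau\in[0,1]$ if $\rho<\rho_{\rm C}$, while $M(\tau_{\rm C},\rho)<0$ if $\rho>\rho_{\rm C}$.
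\end{enumerate}
\end{theorem}
\begin{proof}
For $\tau\ge\tau_2$, we have $\phi_\tau\ge0$ and $M>0$. Let $\tau<\tau_2$. Then $\phi_\tau$ changes sign once, from negative to positive, at some point $u_1$. Consequently,
\begin{equation}\label{eq:monotone}
u_1^\rho M(\tau,\rho)\ \text{ is strictly decreasing in }\rho .
\end{equation}
Let $u_0$ solve $\psi_\tau(u_0)=-u_0$. Integration by parts gives
\begin{equation}\label{eq:byparts}
\rho M(\tau,\rho)=-\frac{u_0^{1-\rho}}{1-\rho}+\int_{\max(u_0,\tau)}^\infty\frac{u^{-\rho}\,du}{\sqrt{u^2-\tau^2}}.
\end{equation}
For $\tau=0$, we have $u_0=1/\gamma_{\rm T}$, and \eqref{eq:byparts} vanishes exactly when $\rho/(1-\rho)=1/u_0$. This proves (a).

For $\tau_1\le\tau<\tau_2$, we have $u_0=b(\tau)\le\tau$, and the integral in \eqref{eq:byparts} is a beta integral. Thus $M(\tau,\rho)$ has the sign of the left side of \eqref{eq:rhoC} minus $\tau^\rho b(\tau)^{1-\rho}$. The logarithm of the latter expression is strictly concave in $\ln\tau$ and is stationary where $\rho\,b(\tau)=(1-\rho)\sqrt{1+\tau^2}$. To four decimals, the two sides of \eqref{eq:rhoC} are $0.4536$ and $0.4517$ at $\rho=0.762$, and they are $0.4512$ and $0.4519$ at $\rho=0.763$. So there is a root $\rho_{\rm C}$ between these values. It satisfies $M(\tau,\rho_{\rm C})\ge0$ for $\tau\ge\tau_1$, with equality at $\tau_{\rm C}$.

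It remains to treat $0<\tau<\tau_1$, where $u_0>\tau$. For $u>\tau$,
\[
\partial_\tau\psi_\tau(u)=\frac1\tau\Big(\sqrt{1+\tau^2}-\frac{u}{\sqrt{u^2-\tau^2}}\Big)\le\frac\tau2\,(1-u^{-2}).
\]
In particular $\psi_\tau(\tau_1)\ge\psi_{\tau_1}(\tau_1)=-\tau_1$, so $u_0\le\tau_1$. At $\rho=\rho_{\rm C}$, we obtain
\[
\partial_\tau M=\int_{u_0}^\infty\partial_\tau\psi_\tau(u)\,u^{-1-\rho}du\le\frac{\tau}{2u_0^\rho}\Big(\frac1\rho-\frac1{(2+\rho)u_0^2}\Big)<0,
\]
because $u_0^2<0.21<\rho/(2+\rho)$. Hence $M(\tau,\rho_{\rm C})\ge0$ for all $\tau\in[0,1]$. Now \eqref{eq:monotone} gives (b) and the uniqueness of $\rho_{\rm C}$.
\end{proof}

A negative value of $M$ leads to a flat product.

\begin{theorem}\label{thm:produpper}
For every $\gamma>\gamma_{\rm T}$ there is a constant $C_\gamma$ such that $D_{\rm T}\le C_\gamma(K+L)\eta^{-\gamma}$ for all $\epsilon,\eta,K$. The same holds for $D_{\rm C}$ and every $\gamma>\gamma_{\rm C}$.
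\end{theorem}
\begin{proof}
Put $\rho=\gamma/(1+\gamma)$, and take $\tau=0$ or $\tau=\tau_{\rm C}$ respectively, so that $M(\tau,\rho)<0$. Constants in this proof depend on $\gamma$. Choose $0<\delta<\min(1,b(\tau))$ so small that
\[
\chi(u)=\max\big(-u,\ \psi_\tau(u)+\delta,\ (1+\delta)(\psi_\tau(u)+\delta)\big)
\]
still satisfies $\int_0^\infty\chi(u)u^{-1-\rho}du<0$. The function $v\mapsto\chi(e^v)e^{-\rho v}$ is continuous and decays exponentially at both ends. Its Riemann sums therefore converge uniformly in the offset, and we may fix $\lambda>1$ such that
\[
\sum_{j\in\mathbb Z}\lambda^{\rho j}\chi(\lambda^{-j}u)\le0\qquad\text{for all }u>0.
\]
The sum over $j\ge0$ is also nonpositive, because $\chi$ changes sign only once. Indeed, if $\chi(u)\le0$, then all terms with $j\ge0$ are nonpositive, and otherwise all terms with $j<0$ are positive. Let $k\ge0$ be the least integer with $\sum_{j>k}\lambda^{-(1-\rho)j}\le\eta$. Since $\chi(u)\ge-u$,
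\begin{equation}\label{eq:balance}
\sum_{j=0}^k\lambda^{\rho j}\chi(\lambda^{-j}u)\le\eta u\qquad\text{for all }u>0.
\end{equation}

Let $m=C_0(K+L)$ with $C_0\ge1/\delta$ large, and let $\alpha=\epsilon e^{-K}/2$. Define
\[
n_j=\lceil m\lambda^{\rho j}\rceil,\qquad Z=\sum_{j=0}^kn_j\lambda^{-j},\qquad w_j=\frac{n_j\lambda^{-j}}Z,\qquad Q(x)=e^{-\alpha}\prod_{j=0}^kf_j(w_jx),
\]
where $f_j=f_{n_j,\tau n_j}$. The degree of $Q$ is $O(m\lambda^{\rho k})=O((K+L)\eta^{-\gamma})$.

In the Chebyshev case $K\le\tau n_j$, so the relative error of $f_j$ on $[-K,K]$ is at most $2e^{K-n_jb(\tau)}$. In the Taylor case it is at most $e^KK^{n_j+1}/(n_j+1)!$. For large $C_0$, these errors and $2e^{-\delta n_j}$ are at most $\alpha_j=e^{-\delta n_j/2}$, and $\sum_j\alpha_j\le\alpha$. Thus \eqref{eq:termwise} holds. Moreover $1-2\alpha\le Q(x)e^{-x}\le1$ on $[-K,K]$, which gives accuracy $\epsilon$.

For $x\ge0$, Theorem~\ref{thm:upperenv} gives $|f_j(x)|\le(1+\alpha_j)e^x$, so $|Q(x)|\le e^x$. For $u>0$, the same theorem and $m\lambda^{\rho j}\le n_j\le(1+\delta)m\lambda^{\rho j}$ give
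\[
|f_j(-n_ju)|\le(1+\alpha_j)\,e^{n_j\max(-u,\psi_\tau(u)+\delta)}\le(1+\alpha_j)\,e^{m\lambda^{\rho j}\chi(u)}.
\]
Take $u=\lambda^{-j}y/Z$ and multiply over $j$. By \eqref{eq:balance} and $Z\ge m$, we get $\ln|Q(-y)|\le m\eta y/Z\le\eta y$.
\end{proof}

Conversely, positivity of $M$ obstructs every choice of the parameters.

\begin{theorem}\label{thm:prodlower}
Let $\eta\to0$ with $\ln(1/\eta)=o(K)$, and let $\epsilon\le\frac12$ be arbitrary. For every $0<\gamma<\gamma_{\rm T}$ there is $c_\gamma>0$ such that eventually $D_{\rm T}\ge c_\gamma K\eta^{-\gamma}$. The same holds for $D_{\rm C}$ and every $0<\gamma<\gamma_{\rm C}$.
\end{theorem}
\begin{proof}
Put $\rho=\gamma/(1+\gamma)$. Constants again depend on $\gamma$. For a polynomial $P$ with $P(0)\ne0$, let
\[
\mathcal M(P)=\int_0^\infty\ln\Big|\frac{P(-y)}{P(0)}\Big|\,\frac{dy}{y^{1+\rho}}.
\]
Let $Q$ be a flat product of degree $d$ with factors $f_j=f_{n_j,t_j}$. Then
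\begin{equation}\label{eq:additive}
\mathcal M(Q)=\sum_jw_j^\rho\,\mathcal M(f_j).
\end{equation}
We may assume $d\le K\eta^{-4}=e^{o(K)}$, since otherwise there is nothing to prove. As $K\to\infty$, condition \eqref{eq:termwise} makes Theorem~\ref{thm:lowerenv} applicable to every factor.

\emph{Factors of high order.} Let $\tau$ range over $[0,1]$ in the Chebyshev case and over $\{0\}$ in the Taylor case. Since $\psi_\tau(1)>0$, we have $\phi_\tau(u)\ge-\min(u,1)$. Along any sequence with $n\to\infty$ and $\tau\to\bar\tau$, Fatou's lemma and Theorem~\ref{thm:exponents} give
\[
\liminf\int_{1/n}^\infty\phi_\tau(u)u^{-1-\rho}du\ge M(\bar\tau,\rho)>0.
\]
By compactness, these integrals exceed a positive constant for all large $n$ and all $\tau$. Theorem~\ref{thm:lowerenv} then provides $n_*\ge n_0$ such that, whenever $n_j\ge n_*$,
\begin{equation}\label{eq:high}
\mathcal M(f_j)\ge n_j^{1-\rho}\int_{1/n_j}^\infty\phi_{t_j/n_j}(u)u^{-1-\rho}du-C\ln n_j\ge c\,n_j^{1-\rho}.
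\end{equation}

\emph{Factors of low order.} If $n_j<n_*$, then $t_j\le n_*$, so $f_j$ has bounded coefficients. As $f_j(0)\ge\frac12$, its zeros are bounded away from the origin. Splitting $f_j$ into linear factors gives $\mathcal M(f_j)\ge-C$ and $\ln|f_j(-y)/f_j(0)|\le Cy$.

\emph{The weights.} By \eqref{eq:termwise}, $f_j(w_jx)$ is within $e^{-K/2}$ of $e^{w_jx}$ on $[0,K/2]$. Theorem~\ref{thm:classical}(d) gives $(w_jK/8)^{n_j+1}\le(n_j+1)!\,e^{-K/2}$, and hence
\[
w_jK\le16\,n_j\,e^{-K/(4n_j)}.
\]
There are at most $d=e^{o(K)}$ factors. Those of low order therefore satisfy $\sum w_j\le\sum w_j^\rho=o(1)$. The others satisfy $w_j^\rho n_j^{1-\rho}\ge w_j(K/16)^{1-\rho}$. By \eqref{eq:additive} and \eqref{eq:high},
\begin{equation}\label{eq:Mlower}
\mathcal M(Q)\ge cK^{1-\rho}.
\end{equation}

\emph{Flatness.} Put $Y=d/\eta$. Summing the bounds for the factors gives $\ln|Q(-y)/Q(0)|\le Cy$ for $y\le1$. Since $Q(0)\ge\frac12$, the same quantity is at most $\ln2+\eta y$ for $1\le y\le Y$. By Theorem~\ref{thm:classical}(c), it is at most $\ln2+d+d\ln(4y/Y)$ for $y\ge Y$. Integration gives $\mathcal M(Q)\le C+C\eta^\rho d^{1-\rho}$. Together with \eqref{eq:Mlower}, this yields $d\ge cK\eta^{-\rho/(1-\rho)}$.
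\end{proof}

\begin{corollary}\label{cor:products}
If $\eta\to0$, $\ln(1/\eta)=o(K)$ and $L=O(K)$, then
\[
D_{\rm T}=K\eta^{-\gamma_{\rm T}+o(1)},\qquad D_{\rm C}=K\eta^{-\gamma_{\rm C}+o(1)},
\]
where $\gamma_{\rm T}=3.59\ldots$ and $\gamma_{\rm C}=3.21\ldots$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:produpper} and~\ref{thm:prodlower}.
\end{proof}

The gain comes from keeping $t_j/n_j$ near $0.49$ in every factor. In \cite{WM}, the interval is fixed while the orders double, so the profiles of the factors tend to the Taylor profile $\phi_0$.

\subsection{A Flat Approximation from a Single Chebyshev Truncation}

Products were introduced in \cite{BLMT,WM} because the standard truncations are not flat. This obstacle disappears if the interval is long and lies almost entirely on the negative axis. The reason is the square-root saving in approximating a decaying exponential \cite{SV,AA}, which Narayanan \cite{Nar} also uses, together with a shift by $K$.

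Here and in the next subsection, we use the following observation. Suppose that a polynomial $q$ satisfies
\begin{equation}\label{eq:criterion}
\begin{aligned}
|q(x)-e^x|&\le\epsilon/4&&\text{for }|x|\le K,\\
|q(x)-e^x|&\le e^{\eta|x|}/4&&\text{for }x\le-K,\\
0\le q(x)&\le e^x&&\text{for }x\ge K.
\end{aligned}
\end{equation}
Then $p=q-\epsilon/4$ is flat. Indeed, $p$ is accurate on $[-K,K]$, we have $-\frac14\le p\le e^x$ for $x\ge-K$, and $|p|\le e^{-1}+\frac18+\frac14e^{\eta|x|}\le e^{\eta|x|}$ for $x\le-K$.

\begin{theorem}\label{thm:single}
Let $\eta\le\frac12$, and put
\[
\tau=\frac{\tau_1}\eta,\qquad n=\Big\lceil\frac{(1+\eta)K+L+\ln8}{\tau+b(\tau)}\Big\rceil,\qquad t=\tau n.
\]
Let $q$ be the Chebyshev truncation of $e^x$ of order $n$ on $[K-2t,K]$. Then $q-\epsilon/4$ is $(\epsilon,\eta,K)$-flat, and $n=(2\tau_1+O(\eta))(K+L+\ln8)/\eta$.
\end{theorem}
\begin{proof}
We have $\tau+b(\tau)=\int_\tau^\infty(\sqrt{1+v^{-2}}-1)\,dv$. This is positive, at most $1/(2\tau)$, and equal to $1/(2\tau)+O(\tau^{-3})$. The estimate of $n$ follows, and so does $t\ge2\tau^2K\ge K$.

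Since $q(x)=e^{K-t}f_{n,t}(x+t-K)$, Theorem~\ref{thm:upperenv} gives the last line of \eqref{eq:criterion}. It also bounds the error on $[K-2t,K]\supset[-K,K]$ by $2e^{K-n(\tau+b(\tau))}\le\frac\epsilon4e^{-\eta K}$. For $x<K-2t$, this bound is multiplied by $e^{nw}$, where $1+\cosh w=(K+|x|)/t$. By \eqref{eq:tau1}, $nw\le n\tau_1(K+|x|)/t=\eta(K+|x|)$. Thus \eqref{eq:criterion} holds.
\end{proof}

\subsection{The Optimal Degree}

We now turn to arbitrary polynomials. All constants in this subsection are absolute. For $0\le\kappa\le1$ and $x>\kappa$, put
\begin{gather*}
G_\kappa(x)=2\sqrt x-\int_x^\infty\Big(\sqrt{\frac{y+1}{y^2-\kappa^2}}-\frac1{\sqrt y}\Big)dy,\\
\frac1{s(\kappa)}=\max_{x>\kappa}\frac{G_\kappa(x)}x,\qquad J(\kappa)=\int_\kappa^1\sqrt{\frac{1-y}{y^2-\kappa^2}}\,dy .
\end{gather*}
We need three elementary properties of these functions.

First, let $0<\kappa<1$ and continue $G_\kappa$ to the upper half-plane, where $G_\kappa'(z)=\sqrt{z+1}/(\sqrt{z-\kappa}\sqrt{z+\kappa})$ with principal roots. For $|z|>1$, the function $G_\kappa$ is $\sqrt z$ times a real power series in $1/z$, so $\re G_\kappa(-1)=0$. The derivative is negative on $(-1,-\kappa)$ and imaginary on $(-\kappa,\kappa)$. Hence
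\begin{equation}\label{eq:GJ}
\re G_\kappa=-J(\kappa)\quad\text{on }[-\kappa,\kappa].
\end{equation}

Second, $G_\kappa$ decreases with $\kappa$. We have $G_1(x)=2\sqrt{x-1}$, so $s(1)=1$. Also $G_0(w^2-1)=2w-\ln\frac{w+1}{w-1}$, for which the maximum is attained at $w=w_*$, so $s(0)=2\tau_1$ by \eqref{eq:tau1}. Therefore $2\tau_1\le s(\kappa)\le1$. A maximizer $x_\kappa$ satisfies $s(\kappa)G_\kappa'(x_\kappa)=1$. Since $G_\kappa'(x)\ge(x-\kappa)^{-1/2}$ and $G_\kappa(x)\le2\sqrt x$, we obtain
\begin{equation}\label{eq:xkappa}
\kappa+0.8\le x_\kappa\le4 .
\end{equation}
It follows that $s$ is continuous on $[0,1]$.

Third, rescaling $x$ and $y$ by $\kappa$ shows that $s(\kappa)/\sqrt\kappa$ and $J(\kappa)/\sqrt\kappa$ are decreasing. Moreover $J(1)=0$, and $J(\kappa)\sim\ln(1/\kappa)$ as $\kappa\to0$. The following definition therefore makes sense.

\begin{definition}
Let $\kappa\in(0,1)$ be the solution of $s(\kappa)J(\kappa)/\kappa=L/K$. We put
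\[
s=s(\kappa),\qquad A=K/\kappa,\qquad\Phi=\Phi(K,L)=As^2/2 .
\]
\end{definition}

The properties above show that $A$ and $\Phi$ are both of order $K+L/\ln(e+L/K)$, and that
\begin{equation}\label{eq:Philimits}
\Phi\sim\frac K2\quad\text{as }L/K\to0,\qquad\qquad\Phi\sim\frac{\tau_1L}{\ln(L/K)}\quad\text{as }L/K\to\infty .
\end{equation}

We will show that $D\approx\Phi/\eta$. Both bounds come from one logarithmic potential, in the manner of weighted approximation theory \cite{ST}. It is carried by two intervals: $[-K,K]$, where the accuracy condition binds, and $[-B,-A]$, where the growth condition binds.

\begin{theorem}\label{thm:potential}
Let $\frac12\le a\le2$, let $\eta$ be sufficiently small, and put $B=a^2s^2A/\eta^2$. There are a measure $\mu$ with a nonnegative density on $\Sigma=[-B,-A]\cup[-K,K]$ and a real number $h_0$ such that $h(z)=h_0+\int\ln|z-y|\,d\mu(y)$ is continuous on $\mathbb C$ and:
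\begin{enumerate}
\item[(a)] $\mu$ has total mass $N=a^2\Phi/\eta+\eta A/2$, and $\mu([-K,K])\ge cA$;
\item[(b)] $h(x)\le\eta|x|$ for $x\le-K$, with equality on $[-B,-A]$;
\item[(c)] $h(x)=-aL+O(\eta A)$ on $[-K,K]$, and $h(x)=asA\,G_\kappa(x/A)+O(\eta A)$ on $[K,4A]$;
\item[(d)] $h(x+\mathrm iA^{-2})\le h(x)+C$ for all real $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
With principal roots, the function
\[
R(z)=\frac{\sqrt{z+A}\,\sqrt{z+B}}{\sqrt{z-K}\,\sqrt{z+K}}=1+\frac{A+B}{2z}+O(z^{-2})
\]
is analytic off $\Sigma$ and equals $-\mathrm i|R|$ on the upper side of $\Sigma$. By Cauchy's formula, $\eta(R(z)-1)=\int d\mu(y)/(z-y)$ with $d\mu=\frac\eta\pi|R|\,dy$. We choose $h_0$ so that
\[
h(z)=\eta\re\int_{-A}^zR(\zeta)\,d\zeta-\eta\re z\qquad\text{for }\im z\ge0.
\]
The total mass is $\eta(A+B)/2$, and $\mu([0,K])\ge\eta\sqrt{AB}/2=asA/2$. This is (a). Part (b) holds because $R$ is positive on $(-\infty,-B)$, imaginary on $(-B,-A)$, and negative on $(-A,-K)$.

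For (c), write $\eta R(z)=as\,G_\kappa'(z/A)\sqrt{1+z/B}$. Dropping the last root changes the integral by at most $C(A^2/B)\int_{-1}^4|yG_\kappa'(y)|\,dy=O(\eta^2A)$, uniformly in $\kappa$. Now use $\re G_\kappa(-1)=0$, \eqref{eq:GJ}, and $sAJ(\kappa)=L$.

For (d), one of $|z\pm K|$ is at least $1$. So, for $0<\im z\le1$,
\[
\eta^2|R(z)|^2\le CA^2\Big(1+\frac1{|z+K|}\Big)\Big(1+\frac1{|z-K|}\Big)\le\frac{CA^2}{\im z}.
\]
Integrating $\eta|R|$ along the vertical segment gives (d).
\end{proof}

\begin{theorem}\label{thm:optimal}
For all $\epsilon\le\frac12$, $\eta<1$ and $K\ge1$,
\begin{equation}\label{eq:order}
D(\epsilon,\eta,K)=\Theta\Big(\frac1\eta\Big(K+\frac{L}{\ln(e+L/K)}\Big)\Big).
\end{equation}
If $\eta+\Phi^{-1/3}$ is below an absolute constant, then
\begin{equation}\label{eq:sharp}
D(\epsilon,\eta,K)=\big(1+O(\eta+\Phi^{-1/3})\big)\,\frac{\Phi(K,L)}\eta .
\end{equation}
\end{theorem}
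\begin{proof}
We begin with \eqref{eq:sharp}. Let $\delta=C_1(\eta+A^{-1/3})$ with $C_1$ large. We assume that $\eta$ is small and $A$ is large, and in particular that $\delta\le\frac12$.

\emph{Upper bound.} Apply Theorem~\ref{thm:potential} with $a=1+\delta$, and put $m(y)=\mu([y,K])$. For $1\le j\le\lfloor N\rfloor$, let $x_j$ be the largest point with $m(x_j)=j$. Let $\omega(z)=\prod_j(z-x_j)$, and let $q$ interpolate $e^x$ at these nodes, so that $\deg q<N$. We verify \eqref{eq:criterion}. The divided differences of $e^x$ are positive, so Newton's formula and its remainder give $0\le q\le e^x$ for $x\ge K$.

Fix $x\le K$, and put $z=x+\mathrm iA^{-2}$, $z_0=Ax_\kappa$ and $\ell=z_0-x$. By \eqref{eq:xkappa}, $K+0.8A\le z_0\le4A$, and part (c) gives $h(z_0)=(1+\delta)z_0+O(\eta A)$. Let $g(y)=\ln|z-y|-\ln(z_0-y)$, which vanishes at $-\infty$. Integration by parts gives
\[
\ln\frac{|\omega(z)|}{\omega(z_0)}-\big(h(z)-h(z_0)\big)=\int_{-\infty}^Kg'(y)\big(\lfloor m(y)\rfloor-m(y)\big)dy\le\int_{-\infty}^K\max(0,-g'(y))\,dy .
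\]
In the increasing variable $v=1/(z_0-y)$, we have $e^{2g}=(1-\ell v)^2+A^{-4}v^2$. This convex quadratic starts at $1$ and has minimum $(1+\ell^2A^4)^{-1}$. The last integral is therefore at most $\ln(2\ell A^2)$. Since $|\omega(x)|\le|\omega(z)|$, part (d) yields
\[
|\omega(x)|/\omega(z_0)\le C\ell A^2e^{h(x)-h(z_0)}.
\]
We insert this in Hermite's formula
\[
e^x-q(x)=\frac{\omega(x)}{2\pi\mathrm i}\int_{\re\zeta=z_0}\frac{e^\zeta\,d\zeta}{\omega(\zeta)(\zeta-x)}.
\]
By (a), at least two nodes lie in $[-K,K]$, so $|\omega(z_0+\mathrm iy)|\ge\omega(z_0)(1+y^2/(5A)^2)$. Also $|\zeta-x|\ge\ell$. For large $C_1$, it follows that
\[
|e^x-q(x)|\le CA^3e^{h(x)+z_0-h(z_0)}\le\tfrac14e^{h(x)-\delta A/2}.
\]
Parts (b) and (c) now give the first two lines of \eqref{eq:criterion}. Thus $D\le(1+\delta)^2\Phi/\eta+\eta A/2$.

\emph{Lower bound.} Apply Theorem~\ref{thm:potential} with $a=1-\delta$, and suppose that a flat polynomial $p$ has degree at most $N$. Form a measure $\nu$ by adding to $\mu$ a uniform mass in $[2,3)$ on $[-1,0]$ and a uniform mass in $[0,1)$ on $[-A-1,-A]$. Choose these masses so that each component of $\Sigma$ has integer $\nu$-mass. Then
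\[
\Psi(z)=\exp\Big(h_0+\int\ln(z-y)\,d\nu(y)\Big)
\]
is single-valued, analytic and zero-free off $\Sigma$. It has a pole of order at least $N+2$ at infinity. Its modulus extends continuously to $\mathbb C$, and
\begin{equation}\label{eq:Psi}
|\Psi(x)|\ge c(1+|x|)^2e^{h(x)}\ \text{ on }\mathbb R,\qquad\Psi(x)\le CA^4e^{h(x)}\ \text{ on }(K,4A].
\end{equation}
Integrating counterclockwise around $\Sigma$, define
\[
F(v)=\frac1{2\pi\mathrm i}\oint\frac{e^{vz}}{\Psi(z)}\,dz,\qquad\text{so that}\qquad\int_0^\infty e^{-vx}F(v)\,dv=\frac1{\Psi(x)}\quad\text{for }x>K.
\]
The function $(\ln\Psi)'(x)=\int d\nu(y)/(x-y)$ is completely monotone on $(K,\infty)$, and hence so is $1/\Psi$. Bernstein's theorem and the uniqueness of Laplace transforms give $F\ge0$; see \cite[Chapter XIII]{Feller}.

Flatness bounds $F$ from above on $[0,1]$. Since $p(vz)/\Psi(z)=O(z^{-2})$, we may replace $e^{vz}$ with $e^{vz}-p(vz)$ in the definition of $F$, and then shrink the contour to $\Sigma$. For $0\le v\le1$, the modulus of this numerator is at most $\epsilon\le e^{h(x)+C\eta A}$ on $[-K,K]$. It is at most $2e^{\eta|x|}=2e^{h(x)}$ on $[-B,-A]$. By \eqref{eq:Psi},
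\begin{equation}\label{eq:Fsmall}
F(v)\le Ce^{C\eta A}\qquad\text{for }0\le v\le1.
\end{equation}

We contradict this by locating the mass of $F$. For $x>K$, we have $0\le(\ln\Psi)'(x)-\eta(R(x)-1)\le4/x$. Also $y^{-1/2}\le G_\kappa'(\kappa+y)\le\sqrt{1+y}/y$ for $y>0$. Consequently, $(\ln\Psi)'$ exceeds $1$ at $K+A/8$ and is less than $\frac34$ at $K+3A$. Choose $z_1$ between these points with $(\ln\Psi)'(z_1)=1-A^{-1/3}$. The probability density $\Psi(z_1)e^{-vz_1}F(v)$ on $(0,\infty)$ has mean $1-A^{-1/3}$ and variance
\[
\int\frac{d\nu(y)}{(z_1-y)^2}\le\frac1{z_1-K}\le\frac8A .
\]
By Chebyshev's inequality, it gives mass at least $\frac12$ to $[1-2A^{-1/3},1]$. Part (c) and the definition of $s$ give $h(z_1)\le(1-\delta)z_1+C\eta A$. Using \eqref{eq:Psi} and \eqref{eq:Fsmall}, we arrive at
\[
\frac12\le CA^4\exp\big(-\delta z_1+2A^{-1/3}z_1+C\eta A\big).
\]
Since $z_1\ge A/8$, this fails for large $C_1$. Thus $D>(1-\delta)^2\Phi/\eta$, and \eqref{eq:sharp} is proved.

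\emph{The remaining parameters.} Decreasing $\eta$ and increasing $K$ by constant factors only strengthens Definition~\ref{def:flat}. So \eqref{eq:sharp} implies the upper bound in \eqref{eq:order} in all cases. For the lower bound, let $p$ be flat of degree $d$. Then $d\ge1$, because $|p(0)|\le1$ and $p(1)>2$. Two cases are not covered by \eqref{eq:sharp}.

If $\eta\ge c$, apply Theorem~\ref{thm:classical}(d) on $[K/2,K]$. It gives $(d+1)\ln(8(d+1)/K)\ge K/2+L$, which implies the lower bound in \eqref{eq:order}.

If $A\le C$, we need $d\ge c/\eta$. Put $Y=2d/\eta$ and $H(z)=\eta\re\int_0^z(\sqrt{1+Y/\zeta}-1)\,d\zeta$. This function is harmonic off $[-Y,0]$, equals $\eta|x|$ on that interval, and is $d\ln|z|+O(1)$ at infinity. The maximum principle gives $\ln|p|\le H$. Hence $\ln2\le H(1)\le2\eta\sqrt Y=\sqrt{8d\eta}$.
\end{proof}

The inner bracket in \eqref{eq:order} is the order of the degree needed without any growth condition \cite{AA}. Flatness therefore multiplies the degree by $\Theta(1/\eta)$ in every regime.

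\subsection{The Parameters of Hamiltonian Learning}

At inverse temperature $\beta$, the flat approximations in \cite[Theorem 3.2]{Nar} have $\eta=1/\beta$ and $K=\beta\ln(1/\epsilon)$. Our results specialize as follows.

\begin{corollary}
For these parameters, as $\beta\to\infty$ and uniformly in $\epsilon\le\frac12$,
\[
D_{\rm T}=\beta^{1+\gamma_{\rm T}+o(1)}\ln\frac1\epsilon,\qquad
D_{\rm C}=\beta^{1+\gamma_{\rm C}+o(1)}\ln\frac1\epsilon,\qquad
D=\Big(\frac12+o(1)\Big)\beta^2\ln\frac1\epsilon .
\]
The truncation of Theorem~\ref{thm:single} has degree $(4\tau_1+o(1))D$, where $4\tau_1=1.79\ldots$.
\end{corollary}
\begin{proof}
Here $L/K\to0$ and $K\ge\beta\ln2$. Apply Corollary~\ref{cor:products}, Theorems~\ref{thm:single} and~\ref{thm:optimal}, and \eqref{eq:Philimits}.
\end{proof}

\section{Conclusions}

The preference of Wodecki and Marecek \cite{WM} for Chebyshev factors is justified in a strong sense: after optimal tuning, they lower the exponent of $1/\eta$ from $3.59\ldots$ to $3.21\ldots$. Moving the interval off centre gains much more, and a single truncation is then within a factor of $1.8$ of the optimum at low temperature. Since the order $\beta^2\ln(1/\epsilon)$ in \cite{Nar} is optimal, a further reduction of the degree in that approach would have to weaken the flatness requirement itself.

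These results have two limitations. The lower bound for products uses \eqref{eq:termwise}, so products whose errors cancel between factors are covered only by Theorem~\ref{thm:optimal}. Also, we do not claim a faster learning algorithm. The analyses in \cite{BLMT,Nar} require an additional sum-of-squares monotonicity certificate, which we have not constructed for our polynomials, and the recent algorithms for lattices \cite{CAN,Yang} proceed by other methods. It would be interesting to know whether such a certificate can be obtained without increasing the constant $1/2$.

\end{document}
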